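# On a Fixed Network, Proximal Multi-path Utility Maximization Is Competitive with a Clairvoyant Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Shroff's distributed algorithm for multi-path utility maximization is meant to run online, but its convergence theorem concerns fixed data. We ask what it costs to leave it running while the concave utilities and the link capacities change arbitrarily between rounds. A controller is charged for moving its rates and prices, and for its residual in the optimality conditions. We prove that, on a fixed network with fixed and sufficiently small stepsizes, the algorithm pays at most a constant times as much as a controller that knows the future. The constant does not depend on the utilities, the capacities or the horizon. In particular, total overload and total rerouting are at most a constant times the path length, measured from the initial state, of any sequence of optimal primal-dual pairs. The constant can be exponential in the size of the network, and no constant exists if a utility may be an arbitrary concave function of two path rates.

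## 1 Introduction

We study the multi-path utility maximization problem of Lin and Shroff [1, 2] with data that vary in time. There are $I$ users and $L$ links. User $i$ sends at rate $x_{ij}$ on its $j$-th path, $j=1,\dots,J(i)$. In round $t$ the problem is

$$\max_{x\ge0}\ \sum_{i=1}^I f_{i,t}\Big(\sum_j x_{ij}\Big)\quad\text{subject to}\quad \sum_jx_{ij}\in D_{i,t}\ \text{ for all } i,\qquad Ex\le R(t). \tag{1}$$

The nonnegative matrix $E$ is fixed. We assume that each $f_{i,t}$, set to $-\infty$ outside the interval $D_{i,t}\subset[0,\infty)$, is closed, proper and concave. Nothing is assumed about the dependence on $t$. We write $f_t(x)$ for the objective, set to $-\infty$ unless $x\ge0$. Each application in [1] leads to such a sequence of problems.

*Example 1:* In flow control, capacities fluctuate and users come and go. An absent user has $D_{i,t}=\{0\}$.

*Example 2:* In QoS routing, let $x_{ij}$ be the mean bandwidth that class $i$ offers to path $j$. The utilities are linear, and $D_{i,t}$ follows the arrival rate. The solution of this linear program can jump when the data barely move.

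*Example 3:* In pricing, $f_{i,t}$ is a revenue curve that shifts with demand.

Suppose that the algorithm of [1] runs through these changes without being restarted or retuned. How much worse does it do than a controller that knows the whole sequence in advance?

The Lyapunov function of [1] decreases by the *square* of each step. If the iterates stay bounded and the optimum drifts by $\varepsilon$ per round in a bounded region, this bounds the long-run average overload only by $O(\sqrt\varepsilon)$. The usual route to $O(\varepsilon)$ requires strong concavity, which (1) lacks.

We show that the algorithm nevertheless stays within a constant factor of the clairvoyant controller. The reason is that each utility in (1) depends on a single sum. This allows us to construct one norm, valid for all utilities and capacities, in which every round reduces the distance to every optimal pair by at least the *length* of the step.

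Section 2 states the results. Section 3 proves the upper bound, and Section 4 proves the lower bounds.

## 2 The Distributed Algorithm and Its Cost

Let $A$ be the diagonal matrix of link stepsizes $\alpha^l>0$. Let $V$ and $B$ be the diagonal matrices of proximal weights $c_i>0$ and relaxation parameters $\beta_i\in(0,1]$, each repeated $J(i)$ times. Given an auxiliary rate vector $y$ and link prices $q$, the users respond with

$$X_t(y,q)=\arg\max_x\Big\{f_t(x)-x^TE^Tq-\tfrac12(x-y)^TV(x-y)\Big\}.$$

Fix an integer $K\ge1$. The state is $w(t)=(y(t),q(t))$, with $q(0)\ge0$.

**Algorithm A** ([1], applied to the data of round $t$):

- **A1)** Set $q(t,0)=q(t)$. For $k=0,\dots,K-1$, set $x(t,k)=X_t(y(t),q(t,k))$ and
$$q(t,k+1)=\big[q(t,k)+A(Ex(t,k)-R(t))\big]^+.$$
- **A2)** Set $q(t+1)=q(t,K)$, $x(t,K)=X_t(y(t),q(t+1))$, and
$$y(t+1)=y(t)+B\big(x(t,K)-y(t)\big).$$

Throughout, $|\cdot|$ is the Euclidean norm, and we assume

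$$\rho:=\lambda_{\max}\big(A^{1/2}EV^{-1}E^TA^{1/2}\big)<1. \tag{2}$$

If $\mathcal S$ and $\mathcal L$ are the largest row and column sums of $E$, then $\rho\le\mathcal S\mathcal L\max_l\alpha^l/\min_ic_i$. Hence each stepsize condition for finite $K$ in [1, Proposition 1] implies (2).

Define the *residual* of a pair $(y,q)$ by

$$e_t(y,q)=|y-X_t(y,q)|+\big|q-[q+A(Ey-R(t))]^+\big|.$$

The first term measures how far the users wish to move at prices $q$. The second measures overload, together with prices charged on slack links. The residual vanishes exactly at the *stationary points*, which are the optimal primal-dual pairs of (1). The cost of a sequence of pairs $u(0),\dots,u(T)$ is

$$\mathrm{Cost}_T(u)=\sum_{t=0}^{T-1}\Big(|u(t+1)-u(t)|+e_t(u(t+1))\Big).$$

We also charge Algorithm A for what happens inside its rounds. Its *total overload* is

$$O_T=\sum_{t=0}^{T-1}\sum_{k=0}^K\big|[Ex(t,k)-R(t)]^+\big|.$$

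Spare capacity at one time does not offset overload at another. Its *total rerouting* $M_T$ is the length of the polygonal path $x(0,0),\dots,x(0,K),x(1,0),\dots,x(T-1,K)$.

**Proposition 1** *Let $K$ be finite and assume (2). There is a constant $C$, depending only on $E$, the numbers $J(i)$, and $A,V,B,K$, such that*

$$\mathrm{Cost}_T(w)+O_T+M_T\le C\cdot\mathrm{Cost}_T(u) \tag{3}$$

*for every sequence of problems (1), every initial state, every $T$, and every sequence $u$ with $u(0)=w(0)$.*

*If $E,A,V,B$ are rational and $s$ is $K$ plus their total bit length, one can take $C\le2^{\mathrm{poly}(s)}$.*

The sequence $u$ may be chosen with hindsight. It may ignore a brief fluctuation and pay the residual instead. The problems need not even be feasible. If $u$ follows exact solutions, we obtain a tracking bound.

**Corollary 2** *In the setting of Proposition 1, suppose that the problem of each round $t$ has a stationary point $w^*(t)=(y^*(t),q^*(t))$. For any choice of these points, let*

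$$P_T=|w(0)-w^*(0)|+\sum_{t=1}^{T-1}|w^*(t)-w^*(t-1)|.$$

*Then $O_T+M_T\le CP_T$. If also $|x(t,K)-y^*(t)|+|q(t+1)|+|q^*(t)|\le D$ for all $t<T$, then*

$$\sum_{t=0}^{T-1}\big|f_t(x(t,K))-f_t(y^*(t))\big|\le CDP_T.$$

Prices must be counted in $P_T$. Consider one user on one link whose utility alternates slowly between $x$ and $2x$. The optimal rate never moves, but each rise of the price requires an overload of about $1/\alpha$.

The next result shows that exponential dependence on the network is unavoidable, and that the form of the objective in (1) matters.

**Proposition 3** *Fix a finite $K$, and let $c_i=\beta_i=1$ and $\alpha^l=\alpha$.*

1. *There is $\alpha_0>0$, depending only on $K$, such that the following holds for all $\alpha\le\alpha_0$ and $n\ge2$. There is a network with a 0–1 matrix $E$, at most $2n$ links, and $\mathcal S,\mathcal L\le3$. For some finite sequence of problems (1) on this network with a common stationary point, and some initial state with $P_T>0$,*
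$$\mathrm{Cost}_T(w)\ge(5/4)^{n-1}P_T,\qquad O_T\ge\frac{(5/4)^{n-1}-1}{2\alpha}P_T.$$

2. *Let $\alpha<1$, and consider one user with two paths and $E=(1\ \ 0)$. For every large $T$ there are a time-invariant concave utility $f(x_1,x_2)$ and an initial state with $P_T>0$ such that*
$$O_T\ge\frac1{2\alpha}\Big(\frac{\sqrt T}{2\pi}-1\Big)P_T.$$

## 3 Proof of Proposition 1

We first show that all possible rounds lie in a finite union of polyhedral cones on which a quadratic Lyapunov inequality holds. We then show that, on any such set, the quadratic inequality implies a linear one in a different norm. The letter $C$ denotes constants with the dependence allowed in Proposition 1.

### 3.1 Preliminaries

Replace $x,y,q,R,E$ by $V^{1/2}x$, $V^{1/2}y$, $A^{-1/2}q$, $A^{1/2}R$ and $A^{1/2}EV^{-1/2}$. This preserves the form of (1) and changes all costs by bounded factors. We may therefore assume that $A$ and $V$ are identity matrices, so that $E$ has operator norm $\sqrt\rho$.

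For closed proper convex functions $F$ and $g$, define a round starting from $w=(y,q_0)$ by

$$\begin{aligned}x_k&=\mathrm{prox}_F(y-E^Tq_k),&&0\le k\le K,\\ q_{k+1}&=\mathrm{prox}_g(q_k+Ex_k),&&0\le k<K,\\ \mathcal Aw&=\big(y+B(x_K-y),\,q_K\big).\end{aligned}\tag{4}$$

Algorithm A is the case $F=-f_t$, with $g(q)=R(t)^Tq$ for $q\ge0$ and $g(q)=+\infty$ otherwise. A pair $(y^*,q^*)$ is stationary if $-E^Tq^*\in\partial F(y^*)$ and $Ey^*\in\partial g(q^*)$. Put

$$d_k=q_{k+1}-q_k,\qquad |w|_0^2=y^TB^{-1}y+\frac{|q_0|^2}K,\qquad\kappa=\frac{1-\rho}{4K}.$$

We need a Lyapunov inequality of the kind used in [1], but for arbitrary $F$ and $g$.

**Lemma 4** *For all closed proper convex $F$ and $g$:*

1. $(1-\rho)\sum_{k<K}|d_k|^2\le|q_K-q_0|^2$.
2. *If $w^*$ is stationary, then $|\mathcal Aw-w^*|_0^2\le|w-w^*|_0^2-\kappa|\mathcal Aw-w|_0^2$.*

*Proof.* Let $h(v)=\max_x\{\langle v,x\rangle-F(x)-|x|^2/2\}$, so that $\nabla h=\mathrm{prox}_F$. Both $h$ and $|\cdot|^2/2-h$ are convex with 1-Lipschitz gradients. By [3, Theorem 2.1.5], with $\delta=\nabla h(v')-\nabla h(v)$,

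$$\tfrac12|\delta|^2\le h(v')-h(v)-\langle\nabla h(v),v'-v\rangle\le\tfrac12|v'-v|^2-\tfrac12|v'-v-\delta|^2. \tag{5}$$

Let $\Phi(p)=h(y-E^Tp)+g(p)$ and $x(p)=\nabla h(y-E^Tp)$. For $p\in\operatorname{dom}g$, (5) and the inclusion $Ex_k-d_k\in\partial g(q_{k+1})$ give

$$\begin{aligned}h(y-E^Tp)&\ge h(y-E^Tq_k)-\langle Ex_k,p-q_k\rangle+\tfrac12|x_k-x(p)|^2,\\ h(y-E^Tq_{k+1})&\le h(y-E^Tq_k)-\langle Ex_k,d_k\rangle+\tfrac\rho2|d_k|^2,\\ g(p)&\ge g(q_{k+1})+\langle Ex_k-d_k,p-q_{k+1}\rangle.\end{aligned}$$

Together these yield a form of the standard proximal-gradient inequality:

$$2\big(\Phi(q_{k+1})-\Phi(p)\big)\le|q_k-p|^2-|q_{k+1}-p|^2-(1-\rho)|d_k|^2-|x_k-x(p)|^2. \tag{6}$$

Taking $p=q_k$ shows that $\Phi(q_1)\ge\dots\ge\Phi(q_K)$. Summing (6) with $p=q_K$ then proves part 1.

For part 2, translate the variables and subtract affine functions from $F$ and $g$. We may then assume that $w^*=0$ and that $F$ and $g$ are nonnegative and vanish at $0$. Thus $h(0)=0$ and $\nabla h(0)=0$. With $x^\circ=\nabla h(y)$, (5) gives

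$$2\Phi(0)\le|y|^2-|y-x^\circ|^2,\qquad2\Phi(q_K)\ge|x_K|^2.$$

Summing (6) with $p=0$, we obtain

$$|x_K|^2+\frac{|q_K|^2}K\le|y|^2+\frac{|q_0|^2}K-\frac{1-\rho}K\,Z,$$

where $Z=|y-x^\circ|^2+\sum_{k<K}\big(|x_k-x^\circ|^2+|d_k|^2\big)$.

By convexity in each coordinate, the round increases $y^TB^{-1}y$ by at most $|x_K|^2-|y|^2$. Also,

$$|x_K-y|\le|d_{K-1}|+|x_{K-1}-x^\circ|+|x^\circ-y|,\qquad |q_K-q_0|^2\le KZ.$$

Hence $|\mathcal Aw-w|_0^2\le4Z$, and part 2 follows. ∎

Let $Nx$ be the vector that lists all path rates $x_{ij}$ and all totals $\sum_jx_{ij}$. Call $(F,g)$ *separable* if there are closed proper convex functions $\varphi_m,\psi_l$ of one variable such that

$$\partial F(x)=\{N^T\pi:\ \pi^m\in\partial\varphi_m((Nx)^m)\text{ for all }m\},\qquad g(q)=\sum_l\psi_l(q^l).$$

The pairs arising from (1) are separable by the sum and chain rules [4, Theorems 23.8 and 23.9]. These apply because the constraint $x\ge0$ is polyhedral and each utility has its domain in $[0,\infty)$. Adding linear functions to $F$ and $g$ preserves separability.

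**Lemma 5** *There is a finite union $\mathcal K$ of polyhedral cones, depending only on $N,E,B,K$, with the following properties.*

1. *$(w-w^*,\,w-\mathcal Aw)\in\mathcal K$ for every separable pair, each of its stationary points $w^*$, and every $w$.*
2. *$|w-r|_0^2\le|w|_0^2-\kappa|r|_0^2$ for every $(w,r)\in\mathcal K$.*

*Proof.* A *chain* is a subset of $\mathbb R^2$ that is totally ordered by the coordinatewise order. A *record* is a list of vectors $y,q_k,x_k,\pi_k,\nu_k$ satisfying

$$y-E^Tq_k-x_k=N^T\pi_k\quad(0\le k\le K),\qquad q_k+Ex_k-q_{k+1}=\nu_{k+1}\quad(0\le k<K)$$

and the following two conditions:

- For each $m$, the points $((Nx_k)^m,\pi_k^m)$, $0\le k\le K$, together with the origin form a chain.
- For each $l$, the points $(q_k^l,\nu_k^l)$, $1\le k\le K$, together with the origin form a chain.

Once the order of every chain is specified, these are homogeneous linear equations and inequalities. The records therefore form a finite union of polyhedral cones. Let $\mathcal K$ be its image under the linear map

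$$w=(y,q_0),\qquad r=\big(B(y-x_K),\,q_0-q_K\big).$$

The graph of the subdifferential of a convex function of one variable is a chain. Hence subtracting the stationary values and their multipliers from those of a separable round produces a record. This proves part 1.

Conversely, take any record. Join consecutive points of each chain by segments, and continue at both ends by rays of slope one. The resulting curve is the graph of the subdifferential of a finite convex function [4, Theorem 24.3]. Call these functions $\varphi_m$ and $\psi_l$. The record is then a round (4) for $F(x)=\sum_m\varphi_m((Nx)^m)$ and $g(q)=\sum_l\psi_l(q^l)$, and the origin is stationary. Lemma 4 gives part 2. ∎

### 3.2 Construction of the Norm

In this subsection we work in an arbitrary Euclidean space of dimension $d$. The first lemma adapts an argument for products of matrices and of projections [5, 6]. We include its proof because we need infinitely many maps and explicit constants.

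**Lemma 6** *Let $\mathcal U$ be a finite family of subspaces and let $0<\gamma<1$. There is a norm $\|\cdot\|$ such that*

$$\|v+a'\|\le\|v+a\|-2|a|$$

*whenever $U\in\mathcal U$, $v\in U$, $a,a'\in U^\perp$ and $|a'|\le\gamma|a|$.*

*Proof.* Enlarge $\mathcal U$ so that it contains the whole space and is closed under intersection. Choose $H\ge1$ such that

$$\operatorname{dist}(w,U\cap U')\le H\big(\operatorname{dist}(w,U)+\operatorname{dist}(w,U')\big)\quad\text{for all }w\text{ and all }U,U'\in\mathcal U.$$

A *$U$-contraction* is a linear map that is the identity on $U$ and maps $U^\perp$ into itself with norm at most $\gamma$. Consider a finite sequence $w_0,\dots,w_n$ in which $w_k$ is obtained from $w_{k-1}$ by a $U_k$-contraction, with $U_k\in\mathcal U$. Put $a_k=\operatorname{dist}(w_{k-1},U_k)$ and $W=\bigcap_kU_k$. For every $v\in U_k$,

$$|w_k-v|^2\le|w_{k-1}-v|^2-(1-\gamma^2)a_k^2. \tag{7}$$

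Let $b_k=\operatorname{dist}(w_0,U_1\cap\dots\cap U_k)$, with $b_0=0$. By (7), $|w_{k-1}-w_0|\le2b_{k-1}$. Hence $b_k\le H(3b_{k-1}+a_k)$. The running intersection changes at most $d$ times, so

$$\operatorname{dist}(w_0,W)\le(4H)^d\max_ka_k. \tag{8}$$

Put $G=2(4H)^{2d}/(1-\gamma^2)$. We claim that

$$\sum_ka_k\le(2G)^j\operatorname{dist}(w_0,W)\quad\text{if }\operatorname{codim}W\le j. \tag{9}$$

This is trivial when $W$ is the whole space. For the induction step, cut the sequence into consecutive blocks, ending each block as soon as its subspaces have intersection $W$. The last block may be incomplete.

Suppose a block starts at distance $b$ from $W$. By induction, its steps other than the last contribute at most $(2G)^{j-1}b$ to the sum. Its last step contributes at most $b$. By (7) and (8), a complete block reduces the distance from $W$ to at most $(1-1/G)b$. Summing the geometric series proves (9).

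Now define

$$\|w\|=|w|+2\sup\sum_k\operatorname{dist}(w_{k-1},U_k),$$

where $w_0=w$ and the supremum runs over all finite sequences of subspaces and contractions. For each such sequence the sum is a seminorm in $w$. Thus $\|\cdot\|$ is a norm, and

$$|w|\le\|w\|\le\big(1+2(2G)^d\big)|w|. \tag{10}$$

Prepending a $U$-contraction $M$ to a sequence shows that $\|Mw\|\le\|w\|-2\operatorname{dist}(w,U)$. It remains to choose $M$, of rank at most one on $U^\perp$, with $Ma=a'$. ∎

The next lemma is the central step. It goes beyond Lemma 6 in two ways: the admissible steps depend on the current point, and they may be arbitrarily short.

**Lemma 7** *Let $\mathcal K\subset\mathbb R^d\times\mathbb R^d$ be a finite union of polyhedral cones, and let $0<\kappa\le1$. Suppose that*

$$|w-r|^2\le|w|^2-\kappa|r|^2\quad\text{for all }(w,r)\in\mathcal K. \tag{11}$$

*Then there is a norm such that $\|w-r\|\le\|w\|-|r|$ for all $(w,r)\in\mathcal K$.*

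*Proof.* Split the cones according to the orthant containing $r$, in an orthogonal basis. Then $\langle r,r'\rangle\ge0$ within each cone. Choose finitely many generators $(w_i,r_i)$ for each cone, with $|w_i|,|r_i|\le1$.

Call a generator *idle* if $r_i=0$, and *active* otherwise. If $i$ is idle and $j$ is active in the same cone, then

$$\langle w_i,r_j\rangle\ge0. \tag{12}$$

To see this, apply (11) to $(w_j+\lambda w_i,r_j)$ and let $\lambda\to\infty$.

Let $\eta\in(0,1]$ be a lower bound for all nonzero $|r_j|$ and all nonzero inner products in (12). Put

$$p=2d,\qquad\Lambda=\frac{10p^2}\eta,\qquad\gamma^2=1-\frac{\kappa\eta^2}{p^2\Lambda^{2p}}.$$

*The norm.* Let $U$ be the span of a set, possibly empty, of idle vectors $w_i$. Let $P$ and $Q$ be the orthogonal projections onto $U$ and $U^\perp$. For each active $j$, define

$$n_j=Qw_j+\tfrac12Pr_j,\qquad n_j'=r_j-n_j.$$

Consider the nonzero vectors among

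$$n_j,\qquad n_j',\qquad r_j,\qquad r_j+r_{j'}/p, \tag{13}$$

over all choices of $U$ and of active $j,j'$. There are finitely many, and each has length at most $2$. Apply Lemma 6 to the family consisting of all the subspaces $U$ and all the hyperplanes orthogonal to vectors in (13).

For $n$ in (13) and $\sigma\ge0$, the resulting norm satisfies

$$\|z-\sigma n\|\le\|z\|-\sigma|n|\quad\text{whenever }\langle n,z-\sigma n\rangle\ge0. \tag{14}$$

Indeed, $z-\sigma n$ lies between $z$ and its projection onto $n^\perp$. So (14) follows from Lemma 6 with $a'=0$ and convexity of the norm.

*Separating the scales.* Let $(w,r)\in\mathcal K$ with $r\ne0$. By Carathéodory's theorem,

$$(w,r)=\sum_i\lambda_i(w_i,r_i),\qquad\lambda_i>0,$$

with at most $p$ generators, all from one cone. Let $j_0$ be an active generator with the largest coefficient, and write $\lambda=\lambda_{j_0}$.

At most $p-1$ coefficients exceed $\lambda$. Hence, for some $\tau\in\{\lambda,\Lambda\lambda,\dots,\Lambda^{p-1}\lambda\}$, no coefficient lies in $(\tau,\Lambda\tau]$. Call a generator *large* if its coefficient exceeds $\Lambda\tau$. All large generators are idle. Put

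$$U=\operatorname{span}\{w_i:i\text{ large}\},\qquad v=\sum_{i\text{ large}}\lambda_iw_i.$$

Then $|w-v|\le p\tau$. Call an active generator *transverse* if $r_j\perp U$, and *drifting* otherwise. By (12),

$$\langle v,r_j\rangle\ge\eta\Lambda\tau=10p^2\tau\quad\text{for every drifting }j. \tag{15}$$

We will go from $w$ to $w-r$ by a sequence of moves, each of which decreases the norm by at least its length. This will prove the lemma. The moves will have total length at most $4p\tau$, so they stay within $5p\tau$ of $v$. Consequently, (14) applies to a move in direction $-n$ whenever $n$ is in (13) and $\langle v,n\rangle\ge10p\tau$.

*Case 1: $j_0$ is drifting.* For each active $j\ne j_0$ in the decomposition, subtract $\lambda_j(r_j+r_{j_0}/p)$. Then subtract

$$\Big(\lambda-\frac1p\sum_{j\ne j_0\text{ active}}\lambda_j\Big)r_{j_0}.$$

The last coefficient is nonnegative. The moves add up to $-r$, and their total length is at most $2p\tau$. By (12) and (15), each is covered by (14).

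*Case 2: $j_0$ is transverse.* Let $(w^\circ,r^\circ)$ be the sum of the terms $\lambda_i(w_i,r_i)$ that are neither large nor drifting. First subtract $\lambda_jn_j$ for every drifting $j$. Next subtract $r^\circ$. Finally subtract $\lambda_jn_j'$ for every drifting $j$.

These moves add up to $-r$ and have total length at most $4p\tau$. The first and last groups are covered by (14), because

$$\langle v,n_j\rangle=\langle v,n_j'\rangle=\tfrac12\langle v,r_j\rangle\ge10p\tau.$$

Since $Qn_j=Qw_j$, the middle move starts at a point whose component in $U^\perp$ is $Qw^\circ$. We have $(w^\circ,r^\circ)\in\mathcal K$ and $r^\circ\perp U$. Moreover, $|r^\circ|\ge\eta\lambda$ by the orthant splitting, and $|Qw^\circ|\le p\Lambda^p\lambda$. Therefore (11) gives

$$|Qw^\circ-r^\circ|^2\le|Qw^\circ|^2-\kappa|r^\circ|^2\le\gamma^2|Qw^\circ|^2.$$

By Lemma 6, the middle move decreases the norm by at least $2|Qw^\circ|\ge|r^\circ|$. ∎

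### 3.3 The Main Proof

Apply Lemma 7, with the Euclidean norm $|\cdot|_0$, to the set in Lemma 5. We obtain a single norm such that

$$\|\mathcal Aw-w^*\|\le\|w-w^*\|-|\mathcal Aw-w|_0 \tag{16}$$

for every separable pair and each of its stationary points.

We next replace $w^*$ by an arbitrary pair $u=(y,q)$. Let $F,g,\mathcal A$ belong to round $t$, and set

$$\hat y=\mathrm{prox}_F(y-E^Tq),\qquad\hat q=\mathrm{prox}_g(q+Ey),$$

$$b=y-\hat y+E^T(\hat q-q),\qquad b'=q-\hat q+E(y-\hat y).$$

The vectors $b$, $b'$ and $u-(\hat y,\hat q)$ each have length at most $e_t(u)$. The optimality conditions of the two proximal maps show that $(\hat y,\hat q)$ is stationary for the separable pair

$$F'=F-\langle b,\cdot\rangle,\qquad g'=g-\langle b',\cdot\rangle.$$

We have $\mathrm{prox}_{F'}(v)=\mathrm{prox}_F(v+b)$, and likewise for $g'$. Proximal maps are nonexpansive, so the round map $\mathcal A'$ of this pair satisfies $|\mathcal A'w-\mathcal Aw|\le Ce_t(u)$ for every $w$. Applying (16) to $(F',g')$ gives

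$$\|\mathcal Aw-u\|\le\|w-u\|-|\mathcal Aw-w|_0+Ce_t(u). \tag{17}$$

Write $\Delta_t=|w(t+1)-w(t)|_0$. By (17) and the triangle inequality,

$$\Delta_t+\|w(t+1)-u(t+1)\|\le\|w(t)-u(t)\|+C|u(t+1)-u(t)|+Ce_t(u(t+1)).$$

Since $u(0)=w(0)$, summation yields

$$\sum_{t<T}\Delta_t\le C\cdot\mathrm{Cost}_T(u). \tag{18}$$

It remains to bound the other charges by the $\Delta_t$. We use the notation of (4) for round $t$. Part 1 of Lemma 4, the bound $|x_{k+1}-x_k|\le|d_k|$, and the update of $y$ give

$$|d_k|\le C\Delta_t,\qquad|x_k-y(t)|\le C\Delta_t. \tag{19}$$

Three bounds follow.

- *Rerouting.* By (19), $M_T\le C\sum_{t<T}\Delta_t$.
- *Overload.* For $k<K$ we have $Ex_k-R(t)\le d_k$ coordinatewise, and $|x_K-x_{K-1}|\le|d_{K-1}|$. Hence $O_T\le C\sum_{t<T}\Delta_t$.
- *Residual.* We have $e_t(w(t))\le2|y(t)-x_0|+|d_0|$, and $e_t$ is Lipschitz with an absolute constant. Hence $e_t(w(t+1))\le C\Delta_t$.

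Together with (18), these prove (3).

*Size of the constant.* Suppose the parameters are rational, and undo the rescaling. The equations of a record become

$$V(y-x_k)-E^Tq_k=N^T\pi_k,\qquad A^{-1}(q_k-q_{k+1})+Ex_k=\nu_{k+1}.$$

The inner product has the rational matrix $\operatorname{diag}(B^{-1}V,A^{-1}/K)$. Every cone therefore has generators of bit length $\mathrm{poly}(s)$ [7, Theorem 10.2], which we scale by a power of two. This gives $1/\eta\le2^{\mathrm{poly}(s)}$. Each subspace used in Lemma 6, including each intersection, is defined by at most $d$ equations of polynomial bit length.

A rational matrix of polynomial bit length with spectrum in $[0,2]$ has no nonzero eigenvalue below $2^{-\mathrm{poly}(s)}$. This is because the product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial. Applied to $\mathrm{Id}-AEV^{-1}E^T$, this bounds $1/\kappa$. Applied to the sum of the projections onto $U^\perp$ and $U'^\perp$, it bounds $H$.

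Thus $1/(1-\gamma^2)$, $G$ and the factor in (10) are at most $2^{\mathrm{poly}(s)}$. The same is true of the constants from rescaling and from the Lipschitz estimates over $K$ steps. This completes the proof of Proposition 1. ∎

*Proof of Corollary 2.* The first claim is (3) with $u(t+1)=w^*(t)$. For the second, work in the rescaled variables and fix a round. The subgradient inequalities at $y^*$ and $x_K$, together with feasibility and complementary slackness at $w^*$, give

$$-\langle q^*,Ex_K-R\rangle\le F(x_K)-F(y^*)\le\langle y-x_K,x_K-y^*\rangle+\langle q_K,R-Ex_K\rangle.$$

On links with $q_K^l>0$ we have $(R-Ex_{K-1})^l=-d_{K-1}^l$. So the last term is at most $2|q_K||d_{K-1}|$. The left side is at least $-|q^*|\,|[Ex_K-R]^+|$. By (19), $|F(x_K)-F(y^*)|\le CD\Delta_t$. Summing and using (18) finishes the proof. ∎

*Remark:* Suppose the links observe their loads in step A1 with arbitrary errors $\zeta(t,k)$. Each iterate of a noisy round is within $C\sum_k|\zeta(t,k)|$ of the corresponding iterate of an exact round from the same state. The proof therefore gives (3) with $\mathrm{Cost}_T(u)+\sum_{t,k}|\zeta(t,k)|$ in place of $\mathrm{Cost}_T(u)$.

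## 4 Proof of Proposition 3

Both constructions use one scalar recursion. Let $\xi$ be a rate deviation and $\chi$ a cost deviation. Suppose that each dual update replaces $\chi$ by $\chi+\sigma(\xi-\chi)$, where $0<\sigma<1$, and that the primal update then replaces $\xi$ by $\xi-\chi$.

Define $\theta\in(0,\pi/2)$ by $\cos^2\theta=(1-\sigma)^K$. One round acts on $(\xi,\chi)$ by the matrix

$$\begin{pmatrix}\cos^2\theta&-\cos^2\theta\\ \sin^2\theta&\cos^2\theta\end{pmatrix},$$

whose eigenvalues are $e^{\pm i\theta}\cos\theta$. If $\xi(0)=0$, it follows that

$$\chi(t)=\chi(0)\,\cos^t\theta\,\cos(t\theta). \tag{20}$$

In each construction we start at distance $\varepsilon$ from a fixed stationary point, so $P_T=\varepsilon$. The horizon is finite. We take $\varepsilon$ small enough that all prices stay positive and the local linear formulas below remain valid.

### 4.1 Exponential Dependence on the Network

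Take disjoint groups of links $G_1,\dots,G_n$, of sizes $1,2,1,2,\dots$. There is one single-path user crossing each $G_m$, and one crossing each $G_m\cup G_{m+1}$. Thus $\mathcal S,\mathcal L\le3$. The capacity of a link is the number of paths crossing it, and $D_{i,t}=[0,2]$.

In each round, a user with $h$ hops is either *flexible*, with utility $hx$, or *rigid*, with utility $2h\min\{x,1\}$. The pair with all rates and prices equal to $1$ is stationary for every such choice. Near this pair, a rigid user sends exactly $1$.

A *phase* makes one user flexible for $t$ rounds while all others are rigid. It ends with one round in which everyone is rigid, which resets $y$ to the all-ones vector without changing the prices. Apply (20) with $\sigma=\alpha h$. The phase multiplies the component of the price deviation along that user's path indicator by $\cos^t\theta\cos(t\theta)$. It leaves the orthogonal component unchanged.

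Let $a_m$ be the coordinate of the price deviation along the normalized indicator of $G_m$. We use two kinds of phase.

- *Erase $m$.* Make the user on $G_m$ flexible for a long time. This multiplies $a_m$ by a number arbitrarily close to zero.
- *Transfer $m$.* Make the user on $G_m\cup G_{m+1}$ flexible, with $t$ the integer nearest to $\pi/\theta$. This maps $(a_m,a_{m+1})=(a,0)$ to $(\mu a,\mu'a)$ for some $\mu,\mu'$.

As $\alpha\to0$, a transfer tends to a reflection, and $(|\mu|,|\mu'|)\to(1/3,\,2\sqrt2/3)$. Since $8\sqrt2/9>5/4$, there is $\alpha_0<1/9$, independent of $n$, such that

$$|\mu'|(1+|\mu|)>5/4\quad\text{for }\alpha\le\alpha_0. \tag{21}$$

Define schedules recursively. Let $S_n$ be "erase $n$", and let

$$S_m=(\text{transfer }m,\ S_{m+1},\ \text{transfer }m,\ S_{m+1},\ \text{erase }m).$$

Suppose first that erasures are exact. Start $S_m$ with $a_m=a$ and all later coordinates zero. By induction, it leaves the earlier coordinates unchanged and ends with $a_m=\dots=a_n=0$. Its two calls to $S_{m+1}$ start with amplitudes $\mu'a$ and $\mu\mu'a$. By (21), running $S_1$ from $a_1=\varepsilon$ gives $a_n$ a total variation strictly greater than $(5/4)^{n-1}\varepsilon$.

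There are finitely many phases, so by continuity the same bound holds for sufficiently accurate erasures. This proves the bound on $\mathrm{Cost}_T(w)$.

No phase increases the length of the price deviation, so the net change of $a_n$ is at most $\varepsilon$ in absolute value. Its total increase is therefore at least $((5/4)^{n-1}-1)\varepsilon/2$. This increase is at most $\alpha O_T$, which proves part 1. ∎

### 4.2 Utilities of Two Rates

Let $R=1$ and, for $0<\omega\le1$, let

$$f(x_1,x_2)=x_1-|x_1-1-\omega(x_2-1)|.$$

The pair $y^*=(1,1)$, $q^*=1$ is stationary. Start from $y(0)=y^*$ and $q(0)=1+\varepsilon$.

Put $b=(\omega,1)/\sqrt{1+\omega^2}$. Near the stationary pair, the user's response lies on the line where the absolute value vanishes:

$$X(y,q)=y^*+(\xi-\chi)b,\qquad\xi=\langle b,y-y^*\rangle,\qquad\chi=b_1(q-1).$$

Thus (20) applies with $\sigma=\alpha b_1^2$. For large $T$, choose $\omega$ so that $\theta=T^{-1/2}$. Then, for $t\le T$,

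$$q(t)-1=\varepsilon\cos^t\theta\cos(t\theta),\qquad\cos^t\theta\ge(1-\theta^2/2)^T\ge\tfrac12.$$

Consider the integers in $[0,T]$ nearest to successive multiples of $\pi/\theta$. At these times $q(t)-1$ alternates in sign and has absolute value at least $\varepsilon/4$. The price therefore rises by at least $\varepsilon/2$ on each of $\lfloor\sqrt T/(2\pi)\rfloor$ disjoint intervals. Its total increase is at most $\alpha O_T$, which proves part 2. ∎

*Remark:* For a time-invariant concave utility with a stationary point, Lemma 4 and the Cauchy–Schwarz inequality give $O_T\le C\sqrt T\,P_T$. So the order $\sqrt T$ in part 2 is the worst possible.

## 5 Related Works and Concluding Remarks

The algorithm and its quadratic Lyapunov analysis are due to Lin and Shroff [1, 2]. Chen and Loris [8] analyze a closely related nested method that averages its inner iterates. Yu and Neely [9] obtain an $O(1/t)$ rate for the averaged iterates of another multi-path algorithm. Böhm and Daniilidis [10] bound the trajectory length of the proximal gradient method. These results concern a fixed problem.

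For changing problems, tracking bounds commonly rely on strong convexity or on regularization of the Lagrangian; see the survey [11] and the recent work [12]. Proposition 1 needs neither, and its constant is uniform over all the utilities allowed in (1).

Online convex optimization with long-term constraints gives regret and violation bounds that grow with the horizon or use stepsizes tuned to the horizon or to the variation [13, 14, 15]. There the decision precedes the data, whereas our users know their current utilities. Those bounds therefore address a different problem.

The comparison with a clairvoyant controller comes from competitive analysis. Sets of optimal pairs are convex, so the convex body chasing algorithms of [16, 17] can track them with a ratio linear in the dimension. Those algorithms are centralized and use the entire solution sets and their history. Our ratio is larger, but it holds for the unmodified distributed algorithm, even with one price update per round. It also holds against controllers that trade movement for residual.

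The closest antecedents of the proof are the work of Vladimirov, Elsner and Beyn on bounded variation and paracontracting norms for finite sets of matrices [5], and that of Güntürk and Thao on relaxed projections [6]. Lemma 6 is a version of their ideas. The passage from finite data back to convex functions in Lemma 5 is the interpolation idea used in performance estimation [18]. To our knowledge, the extension to polyhedral relations in Lemma 7 and the competitive bound are new.

Our analysis assumes synchronous updates, a fixed matrix $E$, and data that are constant within each round. It places the worst-case ratio between an exponential in the number of links and $2^{\mathrm{poly}(s)}$. We leave open its exact growth, and whether a different algorithm with the same local information can achieve a polynomial ratio.
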